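# OPTIMAL ADAPTIVE PIVOTS FOR POINTWISE CURVE ESTIMATION WITH AN UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We determine how close to Gaussian a pivot for $f(x_0)$ can be, at a given interval length, in regression with identically distributed errors of unknown law. If $f$ has regularity $s$ and the errors have $q>1$ moments, the best error at length $\ell\le(\log n)^{-3}$ is of order $\min\{1,\ n^{-s}\ell^{-2s-1}+n^{1-q}\ell^{-q}\}$. No Edgeworth correction and no Cramér condition are needed, and the variance may be infinite. Under a weak self-similarity condition the procedure adapts to $s$, and we find the exact order of the loss due to adaptation.

*Key words and phrases.* Adaptive estimation, confidence interval, coverage accuracy, heavy tails, self-similarity.

## 1. Introduction

Most confidence intervals for the value $f(x_0)$ of a regression function come from a pivot, that is, a ratio $(\hat\theta-f(x_0))/\ell$ whose law is nearly standard Gaussian. The scale $\ell$ gives the length of the intervals, and the distance to the Gaussian law bounds their coverage error at all levels. Undersmoothing lengthens the intervals and lowers the bias. It also leaves fewer observations in the window, so that the shape of the error distribution matters more.

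This last effect is usually studied by Edgeworth expansions [Hall (1991, 1992a), Neumann (1995)]. For regression, Hall (1992b) obtained a bootstrap coverage error of order $n^{-1}$, to which the effect of bias must be added. In a heteroscedastic model with a density and more than eight moments, Calonico, Cattaneo and Farrell (2022) showed that $n^{-s/(s+1)}$ is the best coverage error of Wald intervals based on local polynomials.

Picard and Tribouley (2000), hereafter PT, treated the case where the regularity $s$ is unknown. Their Theorem 2 expands the law of a wavelet pivot with a data-driven resolution level. For each integer $\eta\ge2$, it yields intervals of length about $n^{-s/(\eta+2s)}$ with coverage error of order

$$n^{-s(\eta-1)/(\eta+2s)}\;2^{(2N+1)\rho_n\max\{s+1/2,\ 3(\eta-1)/2\}}.\tag{1}$$

Here $N$ is the order of the wavelet and $\rho_n$ is the tolerance in a self-similarity condition. Some such condition is necessary [Low (1997)]. Later work on self-similarity has mainly concerned confidence bands: see Giné and Nickl (2010), Bull (2012), Chernozhukov, Chetverikov and Kato (2014) and Patschkowski and Rohde (2019). Armstrong (2021) determined how the width of a band must depend on the self-similarity constant.

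The bound (1) requires errors with exponential moments and an integrable characteristic function, and their first $\eta$ moments must be known. It comes without a lower bound. We improve it in three respects.

*Unknown, heavy-tailed errors.* We construct a pivot of scale $\ell$ whose total variation distance to the Gaussian law is at most a constant times

$$R_n(\ell)=n^{-s}\ell^{-2s-1}+n^{1-q}\ell^{-q},\tag{2}$$

assuming only $q>1$ moments. The first term is the remainder found by PT in white noise. It dominates when $q\ge s+1$.

*Adaptation.* We obtain (1), with a smaller loss factor, as soon as $q\ge1+s\eta/(s+\eta)$. If the accuracy is prescribed instead, we attain it with the smallest possible order of length.

*Optimality.* Both terms of (2), the moment threshold and the loss at a prescribed accuracy are matched by lower bounds.

A procedure confined to the usual window of $\ell^{-2}$ observations has error at least of order $\min\{1,\ell^{q-2}\}$. To get past this barrier, we estimate $f(x_0)$ robustly in the window, which gives light tails but a biased target. The bias is the same in all translates of the window, so the whole sample can remove it. The heavy tails then act only through an average of order $n$ terms.

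Several ingredients have earlier sources. Local medians followed by a global correction appear in Brown, Cai and Zhou (2008), for estimating a median regression function. To obtain a Gaussian law we sample from the positive part of a signed kernel, as Lou, Bresler and Pananjady (2024) do for known noise laws. Our kernel applies the Poisson estimator of an exponential [see Beskos et al. (2006)] to the translation operator. Selecting the last significant level on a separate subsample is due to PT. The rare outliers in our lower bound follow Bahadur and Savage (1956) and Devroye et al. (2016).

Section 2 gives the model, Section 3 the procedure and Section 4 the assumptions on $f$. The results are stated in Section 5 and proved in Section 6. Appendix A contains the Gaussian approximation, Appendix B the technical results and Appendix C an exponential inequality.

## 2. Model

Fix an integer $N\ge1$, a point $x_0\in(0,1)$ and an arbitrarily small $s_0>0$. The regularity $s$ ranges over $[s_0,N+1]$. We observe

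$$X_i=f(i/4n)+\varepsilon_i,\qquad i=1,\dots,4n.$$

The errors are independent, with a common law in the class $\mathcal P_q(\sigma)$ defined by

$$E\varepsilon=0,\qquad E|\varepsilon|\le1,\qquad E|\varepsilon|^q\le\sigma^q\qquad(q>1,\ \sigma\ge1).$$

The bound $E|\varepsilon|\le1$ fixes the unit of measurement and is removed in Corollary 1.

We split the sample into four parts according to $i$ modulo 4. Each part has $n$ equally spaced design points, the $i$th lying in $((i-1)/n,i/n]$. The first part estimates $f(x_0)$ and the second estimates $s$. The last two serve only in Corollary 1.

Throughout, $Z$ is standard Gaussian, with density $\phi$ and distribution function $\Phi$, and $d_{TV}$ is the total variation distance between the laws of two variables. We fix a bounded, compactly supported function $\psi$ with $\|\psi\|_2=1$, orthogonal to the polynomials of degree at most $N$. Positive constants $c,C$, and the meaning of "$n$ large", depend only on $N,x_0,s_0,\psi,q,\sigma$ and the parameters $M,\eta$ introduced below.

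## 3. Confidence intervals

### 3.1. Estimators

**3.1.1. Local interpolation.** Consider one part of the sample and an integer $m\ge1$. Put

$$d=(N+1)m/n,\qquad H=\lfloor1/d\rfloor,\qquad I_h=[(h-1)d,hd],\quad h=1,\dots,H.$$

Choose $z\in[0,d]$ and let $z_h=(h-1)d+z$. For $i=1,\dots,m$, take the $N+1$ observations with ranks

$$(h-1)(N+1)m+i+am,\qquad a=0,\dots,N.$$

Let $U_{hi}$ be the value at $z_h$ of the polynomial of degree at most $N$ interpolating them. Distinct pairs $(h,i)$ use disjoint sets of observations.

**3.1.2. Robust estimates and global correction.** Let $0<\ell\le1$ and $r=\lceil A/\ell\rceil$, where $A=A(N)$ is specified in Section 6.2. Apply the interpolation to the first part, with $m=3r^2$.

If $d>1-x_0$, set $\hat\theta_\ell=0$. Otherwise $x_0$ lies in a cell $I_{h_0}$, and we choose $z$ so that $z_{h_0}=x_0$.

For $y\in\mathbb R^r$, let $T(y)$ be the unique solution $t$ of $\sum_i\arctan(y_i-t)=0$. Divide $\{1,\dots,m\}$ into $3r$ groups $\Gamma_g$ of size $r$. Let $T_{hg}$ and $\bar U_{hg}$ be the value of $T$ and the mean of $(U_{hi})_{i\in\Gamma_g}$. Define

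$$V_g=T_{h_0g}+\frac1H\sum_{h=1}^H(\bar U_{hg}-T_{hg}),\qquad g=1,\dots,3r.\tag{3}$$

**3.1.3. The final estimator.** Let $\tilde\theta$ be a median of $V_{2r+1},\dots,V_{3r}$. For $g\le2r$, let $u_g$ be the projection of $(V_g-\tilde\theta)/(r\ell)$ on $[-1/8,1/8]$. Draw an independent Poisson variable $\nu$ with mean $r$.

If $\nu\le2r$ and $\sum_{g\le2r}u_g^2\le1/8$, form

$$K(y)=\prod_{g=1}^{\nu}\Big(1-u_g\frac{d}{dy}\Big)\phi(y)\tag{4}$$

and draw $Y$ from the density $K^+/\int K^+$. Otherwise put $Y=0$. Our estimator is

$$\hat\theta_\ell=\tilde\theta+\ell Y.$$

It uses neither the regularity of $f$ nor $q$ nor $\sigma$.

### 3.2. Undersmoothing

**3.2.1. Known regularity.** The smallest scale at which both terms of (2) are at most $\gamma$ is

$$\ell^*(s,\gamma)=\max\Big\{n^{-1/2}(\sqrt n/\gamma)^{1/(2s+1)},\ \ n^{-1}(n/\gamma)^{1/q}\Big\}.\tag{5}$$

**3.2.2. Unknown regularity.** Define the real numbers

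$$j_\infty=\log_2(n/\log n),\qquad j_s=\frac{j_\infty}{2s+1},\qquad\lambda_n=\sqrt{\frac{\log n}n}=2^{-j_s(s+1/2)}.$$

Write $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$ and $\beta_{jk}=\int f\psi_{jk}$. Let $\mathcal J$ be the set of integer pairs $(j,k)$ such that $0\le j\le j_\infty$ and $\psi_{jk}$ is supported in $[0,1]$.

Apply the interpolation of Section 3.1.1 to the second part, with $z=0$ and $m=3J$, where $J=\lceil8(N+3)\log n\rceil$. For $a\le J$, put

$$Y_{ha}=\operatorname{med}(U_{h,3a-2},U_{h,3a-1},U_{h,3a}).$$

Partition $[0,1]$ into *runs* of $N+1$ consecutive cells, extending the last complete run up to 1. On each run, let $\tilde f_a$ be the polynomial of degree at most $N$ through the $N+1$ points $(z_h,Y_{ha})$. Set

$$\hat\beta_{jk}=\operatorname*{med}_{a\le J}\int\tilde f_a\psi_{jk},\qquad
\hat j=\max\{j:\ |\hat\beta_{jk}|\ge2\kappa\lambda_n\text{ for some }(j,k)\in\mathcal J\},$$

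with $\max\varnothing=0$. The constant $\kappa=\kappa(N)\ge1$ is specified in Appendix B.1.

For $\rho\ge0$, define $\hat s_\rho$ by requiring that $j_{\hat s_\rho}$ be the projection of $\hat j+\rho$ on $[j_{N+1},j_{s_0}]$.

### 3.3. Confidence intervals

We consider two data-driven scales:

$$\text{(a)}\quad\hat\ell=n^{-\hat s_0/(\eta+2\hat s_0)},\quad\eta>1;\qquad\qquad\text{(b)}\quad\hat\ell=\ell^*(\hat s_\rho,\gamma).\tag{6}$$

Rule (a) is the undersmoothing rule of PT, and uses neither $q$ nor $\rho$. Rule (b) aims at a prescribed accuracy $\gamma$, and uses both. The interval of level $1-\alpha$ is

$$\hat\theta_{\hat\ell}\pm\hat\ell\,\Phi^{-1}(1-\alpha/2).$$

For every $\alpha$, its coverage error, and that of the corresponding one-sided intervals, is at most

$$\mathcal D_n=d_{TV}\big((\hat\theta_{\hat\ell}-f(x_0))/\hat\ell,\ Z\big).$$

## 4. Regularity assumptions and behavior of $\hat j$

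### 4.1. Functional space

Let $L_s(M)$ be the set of continuous $f$ with the following property: for every interval $I\subset[0,1]$, some polynomial $p$ of degree at most $N$ satisfies $\sup_I|f-p|\le M|I|^s$.

Up to a change of radius, this class contains the Hölder balls, by Taylor's formula. For integer $s\le N$ it contains the Zygmund balls, by Whitney's theorem. The classes decrease as $s$ increases, and the vanishing moments of $\psi$ give

$$f\in L_s(M)\quad\Longrightarrow\quad|\beta_{jk}|\le C2^{-j(s+1/2)},\qquad(j,k)\in\mathcal J.\tag{7}$$

### 4.2. Self-similarity

We allow any $\rho=\rho_n$ with $0\le\rho\le2s_0^2j_{s_0}$. The upper limit is of order $\log n$.

CONDITION $S(s,\rho)$. There is $(j,k)\in\mathcal J$ with $j\ge j_s-\rho$ and $|\beta_{jk}|\ge3\kappa\lambda_n$.

Let $\mathcal F(s,\rho)$ be the set of $f\in L_s(M)$ satisfying this condition.

For local thresholding, Condition $H_s(M,x_0)$ of PT provides a coefficient of size at least $M\lambda_n/2$, located at $x_0$, at a level at least $j_s-\rho_n-1$. For $M$ and $n$ large and $\rho_n=o(\log n)$, it therefore implies $S(s,\rho_n+1)$. In our condition the coefficient may be located anywhere.

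### 4.3. Behavior of the selected level

PROPERTY 1. *If $f\in\mathcal F(s,\rho)$ and $n$ is large, then*

$$P(j_s-\rho\le\hat j\le j_s+C)\ge1-Cn^{-N-2}.$$

The proof is in Appendix B.1. The loss due to adaptation will be expressed through the regularity $s^\rho\le s$ defined by

$$j_{s^\rho}=\min\{j_s+\rho,\ j_{s_0}\}.$$

## 5. Main results

The upper bounds are uniform over $s\in[s_0,N+1]$ and over error laws in $\mathcal P_q(\sigma)$.

**THEOREM 1.** *For $n\ge3$, $f\in L_s(M)$ and $0<\ell\le(\log n)^{-3}$,*

$$d_{TV}\Big(\frac{\hat\theta_\ell-f(x_0)}{\ell},\,Z\Big)\le C\big(n^{-s}\ell^{-2s-1}+n^{1-q}\ell^{-q}\big).$$

**THEOREM 2.** *Let $f\in\mathcal F(s,\rho)$ and let $n$ be large.*

(i) *If $q\ge1+s\eta/(s+\eta)$, rule* (a) *satisfies*

$$\mathcal D_n\le Cn^{-s(\eta-1)/(\eta+2s)}\,2^{(2s+1)\rho(s+1/2)},\qquad P\big(\hat\ell>Cn^{-s/(\eta+2s)}\big)\le Cn^{-N-2}.$$

(ii) *If $\gamma\le1$ and $\ell^*(s_0,\gamma)\le(\log n)^{-3}$, rule* (b) *satisfies*

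$$\mathcal D_n\le C\gamma,\qquad P\big(\hat\ell>C\ell^*(s^\rho,\gamma)\big)\le Cn^{-N-2}.$$

The lower bounds cover more than Gaussian pivots. A *quantile rule* is a jointly measurable, possibly randomized family of statistics $\hat Q(u)$, $u\in[1/4,3/4]$. Its *scale* $|\hat Q|\in[0,\infty]$ is its Lipschitz constant in $u$. It is *$\gamma$-accurate* on a class of functions if

$$|P(f(x_0)\le\hat Q(u))-u|\le\gamma$$

for all such $u$, all $f$ in the class and all error laws in $\mathcal P_q(\sigma)$.

A pivot within Kolmogorov distance $\gamma$ of $Z$ gives the $\gamma$-accurate rule $\hat\theta+\hat\ell\,\Phi^{-1}(u)$, of scale at most $4\hat\ell$. Edgeworth-corrected confidence limits are also quantile rules.

Let $P_f$ denote probability when the errors are centered Gaussian with $L^q$ norm $1/4$.

**THEOREM 3.** *Let $\gamma\le1/24$ and let $n$ be large.*

(i) *If $\gamma\ge n^{-s}$ and $\hat Q$ is $\gamma$-accurate on $L_s(M)$, then for every $f_0\in L_s(M/2)$,*

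$$P_{f_0}\big(|\hat Q|\ge c\,\ell^*(s,\gamma)\big)\ge1/4.$$

(ii) *Let $M\ge M_0(N,\psi)$ and $\gamma\ge n^{-s^\rho}$. If $\hat Q$ is $\gamma$-accurate on $\bigcup_t\mathcal F(t,\rho)$, or only on $\mathcal F(s^\rho,\rho)$, then for some $f_0\in\mathcal F(s,\rho)$,*

$$P_{f_0}\big(|\hat Q|\ge c\,\ell^*(s^\rho,\gamma)\big)\ge1/4.$$

(iii) *If the rule in* (i) *uses only a fixed set of $m$ observations, the conclusion of* (i) *also holds with $m^{-1}(m/\gamma)^{1/q}$ in place of $\ell^*(s,\gamma)$.*

Neither the bound on $E|\varepsilon|$ nor the external randomization is essential.

**COROLLARY 1.** (i) *A modified procedure, which does not use $\sigma$, satisfies Theorems 1 and 2 without the assumption $E|\varepsilon|\le1$, provided that $3\kappa$ in Condition $S(s,\rho)$ is multiplied by $\bar\sigma=2+2^{N+1}\sigma$.*

(ii) *For error laws with $E|\varepsilon|\ge\omega>0$, these upper bounds hold in Kolmogorov distance for a nonrandomized procedure. The constants depend on $\omega$, but the procedure does not.*

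REMARKS. Theorems 1 and 3(i) show that $\min\{1,R_n(\ell)\}$ is the minimax order of the error of a Gaussian pivot of scale $\ell\le(\log n)^{-3}$.

To compare with Theorem 2 of PT, write $\ell^2=2^j/n$. The first term of $R_n$ becomes $(n2^{-j(2s+1)})^{1/2}$, which is their remainder $u_n$ at their level $j=j_{\eta s}-\delta_n$. If $q\ge s+1$ and $1/n\le\ell\le1$, the second term satisfies

$$n(n\ell)^{-q}\le n^{-s}\ell^{-s-1}\le n^{-s}\ell^{-2s-1}.$$

So with $s+1$ moments, all the Edgeworth terms and the remainder $w_n(r)$ of PT disappear. Taking $\ell=(\log n)^{-3}$ gives the error $n^{-s}$ up to a logarithmic factor, which they obtain only in white noise.

The moment condition in Theorem 2(i) is necessary. Suppose that it fails and that $\gamma=Cn^{-s(\eta-1)/(\eta+2s)}$. Then the second term of (5) exceeds $n^{-s/(\eta+2s)}$ by a power of $n$, and Theorem 3(ii) applies with $\rho=0$.

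Using observations outside the window is necessary too. For Lipschitz $f$ and errors with bounded variance, Theorem 1 gives the error $n^{-1}\ell^{-3}$. By Theorem 3(iii), the worst-case error of a pivot based on $O(\ell^{-2})$ fixed observations does not even tend to zero.

Theorems 2(ii) and 3(ii) show that the cost of adaptation is exactly the replacement of $s$ by $s^\rho$. When the first term of (5) dominates and $s^\rho>s_0$, the length is multiplied by $(\sqrt n/\gamma)^{\rho/j_\infty}$. For bounded $\rho$ there is no loss, not even a logarithmic one.

Our constants are large and have not been optimized. The correction (3) uses the regularity of $f$ away from $x_0$, although the construction can be run on any fixed interval around $x_0$. Finally, Theorem 3 concerns calibration over a range of levels, as in the theorem of PT. It makes no claim about an interval designed for a single level.

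## 6. Proofs of theorems

### 6.1. Preliminaries

**6.1.1. Large deviation inequalities.** We use the following classical facts.

(I1) If $J$ independent variables each lie in a given interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-J/8}$ [Hoeffding (1963)].

(I2) If $Z_g\in[0,a]$ are independent and $\sum EZ_g\le v$, then $P(\sum Z_g\ge x)\le(ev/x)^{x/a}$ (Chernoff's bound).

(I3) Let $B$ be the mean of $p$ independent centered variables with $L^q$ norms at most $\Sigma$. If $1<q\le2$, then $E|B|^q\le2\Sigma^qp^{1-q}$ [von Bahr and Esseen (1965)]. If $q\ge2$, the Fuk–Nagaev inequality [Nagaev (1979)] gives

$$P(|B|>x)\le C_q\Sigma^qp^{1-q}x^{-q}+2\exp(-c_qpx^2/\Sigma^2),\qquad x>0.$$

**6.1.2. Interpolation and robust estimation.** Put $\Lambda_0=(N+1)^{N+1}$.

LEMMA 1. *If $f\in L_s(M)$, then $U_{hi}=f(z_h)+\xi_{hi}+b_{hi}$, where $b_{hi}$ is nonrandom and $|b_{hi}|\le2\Lambda_0Md^s$. The $\xi_{hi}$ are independent and centered, and their laws do not depend on $h$. Moreover, $E|\xi_{hi}|\le\Lambda_0$ and $\|\xi_{hi}\|_q\le\Lambda_0\sigma$.*

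PROOF. The nodes are at least $m/n$ apart and within $d$ of $z_h$. Hence each Lagrange weight is at most $(N+1)^N$ in absolute value. The weights do not depend on $h$, and they reproduce the polynomial approximating $f$ on $I_h$. Take for $\xi_{hi}$ the weighted sum of the errors. □

The map $T$ commutes with translations and is nondecreasing in each coordinate. Therefore

$$|T(y)-T(y')|\le\max_i|y_i-y_i'|.\tag{8}$$

The same holds for the median. The next lemma is proved in Appendix C.

LEMMA 2. *Let $\xi_1,\dots,\xi_r$ be independent with $E|\xi_i|\le\Lambda_0$. There are $c_0=c_0(N)>0$ and a number $t_0$, depending only on their laws, such that*

$$P(|T(\xi)-t_0|>x)\le2e^{-c_0rx^2},\qquad0\le x\le1.$$

**6.1.3. Gaussian approximation.** The following result is proved in Appendix A.

PROPOSITION 1. *Let $\Lambda,\Sigma\ge1$, $A=100\Lambda$, $0<\ell\le1$, $r=\lceil A/\ell\rceil$ and $p\ge\Sigma^2r$. Let $V_1,\dots,V_{3r}$ be independent, with $V_g=\theta+G_g+B_g+e_g$, where:*

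1. *$EG_g=0$ and $E\exp(rG_g^2/\Lambda^2)\le2$;*
2. *$B_g$ is the mean of $p$ independent centered variables with $L^q$ norms at most $\Sigma$;*
3. *$|e_g|\le b$.*

*The three terms may be dependent. Then the estimator of Section 3.1.3 satisfies*

$$d_{TV}\big((\hat\theta_\ell-\theta)/\ell,\ Z\big)\le C(q,\Lambda,\Sigma)\,\mathcal E,\qquad\mathcal E=rb+rp^{1-q}+\exp(-r^{2/5}).$$

**6.1.4. Comparison of two models.** The next lemma is proved in Appendix B.2.

LEMMA 3. *Let $P_0,P_1$ be two laws of the data used by $\hat Q$, with values $\theta_0$ and $\theta_1=\theta_0+D$ of $f(x_0)$, where $D>0$. Suppose that their total variation distance is at most $\gamma\le1/24$ and that $\hat Q$ is $\gamma$-accurate under both. Then*

$$P_0\big(|\hat Q|>D/(12\gamma)\big)\ge1/4.$$

### 6.2. Proof of Theorem 1

Take $\Lambda=\max\{1,(12/c_0)^{1/2}\}$, $A=100\Lambda$ and $\Sigma=\Lambda_0\sigma$. Then $r\asymp1/\ell$ and $d\asymp1/(n\ell^2)$.

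If $d$ exceeds a fixed positive constant, then $R_n(\ell)\ge(n\ell^2)^{-s}\ge c$ and there is nothing to prove. We may therefore assume that $d\le1-x_0$ and $H\ge\Sigma^2$.

Let $T^0_{hg}=T((\xi_{hi})_{i\in\Gamma_g})$. By Lemma 1 and (8), the values $f(z_h)$ cancel in the sum in (3), and

$$V_g=f(x_0)+\Big(T^0_{h_0g}-\frac1H\sum_hT^0_{hg}\Big)+B_g+e_g,\tag{9}$$

where

$$B_g=\frac1{Hr}\sum_h\sum_{i\in\Gamma_g}\xi_{hi},\qquad|e_g|\le6\Lambda_0Md^s.$$

For fixed $g$, the $T^0_{hg}$ are identically distributed. Let $t_g$ be their center from Lemma 2, and put

$$T^*_{hg}=(T^0_{hg}-t_g)1_{\{|T^0_{hg}-t_g|\le1\}},\qquad G_g=T^*_{h_0g}-\frac1H\sum_hT^*_{hg}.$$

Then $EG_g=0$ exactly.

We have $P(|T^*_{hg}|>x)\le2e^{-c_0rx^2}$ for all $x\ge0$. Integration gives $E\exp(c_0r(T^*_{hg})^2/3)\le2$. Since $G_g/2$ is a convex combination of the variables $\pm T^*_{hg}$, Jensen's inequality yields $E\exp(rG_g^2/\Lambda^2)\le2$.

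The variables $V_g^*=f(x_0)+G_g+B_g+e_g$ depend on disjoint sets of errors. They satisfy the assumptions of Proposition 1 with $p=Hr$ and $b=6\Lambda_0Md^s$. By (9) and Lemma 2, $V_g^*=V_g$ for all $g$ outside an event of probability at most $6rHe^{-c_0r}\le2ne^{-c_0r}$. The distance in Theorem 1 is therefore at most

$$C\big(rd^s+r(Hr)^{1-q}+\exp(-r^{2/5})+ne^{-c_0r}\big).$$

The first term is at most $Cn^{-s}\ell^{-2s-1}$. Since $Hr\ge r/(2d)\ge cn\ell$, the second is at most $Cn^{1-q}\ell^{-q}$. Since $r\ge(\log n)^3$, the last two are at most $Cn^{-N-1}\le CR_n(\ell)$. □

### 6.3. Proof of Theorem 2

For $n$ large, both rules satisfy $\hat\ell\le(\log n)^{-3}$. The scale $\hat\ell$ depends only on the second part, so Theorem 1 applies conditionally on that part. If $\Omega$ is the event in Property 1, then

$$\mathcal D_n\le CE[R_n(\hat\ell)1_\Omega]+Cn^{-N-2}.\tag{10}$$

The last term is smaller than both asserted bounds; in (ii), the assumption implies $\gamma\ge n^{-s_0}$. We now work on $\Omega$.

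(i) Put $a=j_s/j_\infty$, $\hat a=j_{\hat s_0}/j_\infty$ and $F(x)=\eta x/(1+(\eta-1)x)$. With $\ell_s=n^{-s/(\eta+2s)}$, we have

$$n\ell_s^2=n^{F(a)},\qquad n\hat\ell^2=n^{F(\hat a)},\qquad a-\rho/j_\infty\le\hat a\le a+C/j_\infty.$$

The function $F$ is increasing and $\eta$-Lipschitz, so $\hat\ell\le C\ell_s$.

Since $F(x)/x$ decreases, $F(\hat a)\ge F(a)(1-\rho/j_s)$. Also $F(a)\le\eta/(\eta+2s_0)<1$, so $F(a)\log_2n\le j_\infty$ for $n$ large. Hence

$$\hat\ell\ge\ell_s2^{-\delta/2},\qquad\delta=(2s+1)\rho.$$

Let $q_0=1+s\eta/(s+\eta)$, so that $q_0\le\min\{q,2s+1\}$. A direct computation gives

$$n^{-s}\ell_s^{-2s-1}=n(n\ell_s)^{-q_0}=n^{-s(\eta-1)/(\eta+2s)}.$$

As $n\hat\ell\ge1$, we have $n(n\hat\ell)^{-q}\le n(n\hat\ell)^{-q_0}$. Consequently

$$R_n(\hat\ell)\le2n^{-s(\eta-1)/(\eta+2s)}2^{\delta(s+1/2)},$$

and (10) gives the result.

(ii) On $\Omega$ we have $j_s\le j_{\hat s_\rho}\le j_{s^\rho}+C$. Since $\gamma\ge n^{-s_0}$, the factor $(\sqrt n/\gamma)^{C/j_\infty}$ is bounded. By (5),

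$$\ell^*(s,\gamma)\le\hat\ell\le C\ell^*(s^\rho,\gamma).$$

The left inequality gives $R_n(\hat\ell)\le2\gamma$, and (10) concludes the proof. □

### 6.4. Proof of Theorem 3

Let $\chi$ be smooth and compactly supported. For every $w>0$ and every $x$,

$$w^s\chi((\cdot-x)/w)\in L_s(C_\chi),\qquad C_\chi=\|\chi\|_\infty+\|\chi^{(N+1)}\|_\infty.\tag{11}$$

To see this, approximate by zero when $|I|\ge w$ and by a Taylor polynomial otherwise.

*Proof of* (i) *and* (iii). We apply Lemma 3 to two alternatives.

For the first, choose $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1$. Keep the Gaussian errors, and put

$$w=(\gamma^2/n)^{1/(2s+1)},\qquad f_1=f_0+c_1w^s\chi((\cdot-x_0)/w).$$

Since $\gamma\ge n^{-s}$, we have $w\ge1/n$. At most $9nw$ design points are affected, so the two mean vectors are at Euclidean distance at most $3c_1\gamma$. For $c_1$ small, we thus have $f_1\in L_s(M)$, the total variation distance is at most $\gamma$, and

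$$\|f_1-f_0\|_2\le n^{-1/2}.\tag{12}$$

Lemma 3 gives the scale $c_1w^s/(12\gamma)$, a constant multiple of the first term of (5).

For the second alternative, suppose that the rule uses $m\le4n$ observations. Put

$$\tau=\gamma/m,\qquad a=\tau^{-1/q}/4,\qquad D=a\tau\le1/4.$$

Take $f_1=f_0+D$ and $\varepsilon_i'=\varepsilon_i-D+a\zeta_i$, where the $\zeta_i$ are independent Bernoulli variables of mean $\tau$, independent of the $\varepsilon_i$. These errors are identically distributed and centered, with $L^q$ norm at most $3/4$.

In both models the $i$th observation is $f_0(i/4n)+\varepsilon_i$, unless $\zeta_i=1$. The total variation distance is therefore at most $m\tau=\gamma$. Lemma 3 gives the scale

$$\frac{D}{12\gamma}=\frac1{48}\,m^{-1}(m/\gamma)^{1/q}.$$

This proves (iii). With $m=4n$ it gives the second term of (5). Choosing the better of the two alternatives proves (i).

*Proof of* (ii). Choose a smooth compactly supported $\chi_0$ with $\int\chi_0\psi=1$. Let $j=\lceil j_s\rceil$, take any $k$ with $(j,k)\in\mathcal J$, and set

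$$f_0(x)=2^{N+4}\kappa\,2^{-js}\chi_0(2^jx-k).$$

By (11), $f_0\in L_s(M/2)\subset L_{s^\rho}(M/2)$ if $M\ge M_0=2^{N+5}\kappa C_{\chi_0}$. Its coefficient at $(j,k)$ is $2^{N+4}\kappa2^{-j(s+1/2)}\ge4\kappa\lambda_n$. Hence $f_0\in\mathcal F(s,\rho)$.

Form the two alternatives above, with $s^\rho$ in place of $s$. By (12), the first changes this coefficient by at most $\lambda_n$. The second leaves it unchanged. Since $j\ge j_{s^\rho}-\rho$, both alternatives and $f_0$ belong to $\mathcal F(s^\rho,\rho)$. Lemma 3 applies as before. □

## APPENDIX A: PROOF OF THE GAUSSIAN APPROXIMATION

### A.1. The negative part of the kernel

LEMMA 4. *Let $K$ be given by* (4)*, with real $u_g$ such that $\sum u_g^2\le1/8$. Put $w=\max|u_g|$. Then $\int K=1$ and*

$$\int K^-\le2\exp(-1/(17w^2)).$$

PROOF. The derivatives of $\phi$ integrate to zero, so $\int K=1$. We may assume that $w>0$, since otherwise $K=\phi$.

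Start from $\phi(a+y)=\phi(y)Ee^{-a(y+iZ)}$ and apply $\prod(1-u_g\partial_a)$. For all real $a,y$, this gives

$$K(a+y)=\phi(y)\,E\Big[e^{-a(y+iZ)}\prod_g\big(1+u_g(y+iZ)\big)\Big].\tag{13}$$

Put $S=\sum u_g$. For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$, because $|1+z|^2\le\exp(2\Re z+|z|^2)$. Taking $a=S$ in (13), we obtain

$$|K(S+y)|\le(8/7)^{1/2}\phi(y)e^{y^2/16}.\tag{14}$$

We next show that $K$ is positive near $S$. For $|y|\le1/(2w)$, put $v_g=u_g/(1+u_gy)$ and $a(y)=\sum v_g$. Then $1+u_gy\ge1/2$ and $\sum v_g^2\le1/2$. By (13),

$$K(a(y)+y)=\phi(y)e^{-a(y)y}\prod_g(1+u_gy)\cdot E\prod_g(1+iv_gZ)e^{-iv_gZ}.$$

The expectation is real, since $K$ is real. The function $t\mapsto(1+it)e^{-it}$ has derivative $te^{-it}$, so it differs from 1 by at most $t^2/2$. The expectation thus differs from 1 by at most $Ee^{Z^2/4}-1=\sqrt2-1<1$. Hence $K(a(y)+y)>0$.

Now

$$a(y)+y-S=y\Big(1-\sum_g\frac{u_g^2}{1+u_gy}\Big),$$

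and the bracket is at least $3/4$. By continuity, $K>0$ on $[S-3/(8w),\,S+3/(8w)]$.

Integrate (14) outside this interval and use $P(|Z|>x)\le e^{-x^2/2}$. This gives $\int K^-\le(8/7)\exp(-63/(1024w^2))$, which implies the claim. □

### A.2. The law of the sampled variable

Write $\varphi(x)=\exp(-1/(17x^2))$, with $\varphi(0)=0$.

LEMMA 5. *Let $u_1,\dots,u_{2r}$ be independent, with*

$$|rEu_g-\mu|\le\Delta\le1,\qquad rEu_g^2\le1/100,\qquad\mu^2\le r/100.$$

*Then the variable $Y$ of Section 3.1.3 satisfies, with an absolute constant $C$,*

$$d_{TV}(Y,\mu+Z)\le C\Big(\Delta+\sum_{g\le2r}E\varphi(u_g)+P\Big(\sum_{g\le2r}u_g^2>\tfrac18\Big)^{1/2}+e^{-r/6}\Big).$$

PROOF. For the proof only, put $u_g=\mu/r$ for $g>2r$. These constants satisfy the same moment bounds, and (4) now defines $K$ on the whole probability space.

Let $\zeta=Z'+iZ$, with $Z',Z$ standard Gaussian, independent of each other and of everything else. We use repeatedly the identity $Et^\nu=e^{r(t-1)}$.

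*Second moment.* By (13) with $a=\mu$,

$$\|K\|_1\le E_\zeta\Big|e^{-\mu\zeta}\prod_{g\le\nu}(1+u_g\zeta)\Big|.$$

For fixed $\zeta$,

$$E|1+u_g\zeta|^2\le1+r^{-1}\big(2\mu\Re\zeta+2|\zeta|+|\zeta|^2/100\big).$$

Jensen's inequality and independence therefore give

$$E\|K\|_1^2\le E\exp(2|\zeta|+|\zeta|^2/100)\le C.\tag{15}$$

This computation also justifies the exchanges of integrals below.

*Mean.* Averaging (13) over the $u_g$ replaces each $u_g$ by $Eu_g$. If all these means were equal to $\mu/r$, we would have $EK(\mu+y)=\phi(y)$, because $e^{-\mu\zeta}E_\nu(1+\mu\zeta/r)^\nu=1$.

In general, put $t=|1+\mu\zeta/r|$. Then

$$\Big|\prod_{g\le\nu}(1+\zeta Eu_g)-(1+\mu\zeta/r)^\nu\Big|\le(t+\Delta|\zeta|/r)^\nu-t^\nu.$$

From $t\le(1+t^2)/2$ we get $r(t-1)\le\mu\Re\zeta+|\zeta|^2/200$. It follows that

$$\|EK(\mu+\cdot)-\phi\|_1\le E\big[e^{|\zeta|^2/200}(e^{\Delta|\zeta|}-1)\big]\le C\Delta.\tag{16}$$

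*Conclusion.* Let $\mathcal G=\{\nu\le2r,\ \sum_{g\le2r}u_g^2\le1/8\}$. On $\mathcal G$, Lemma 4 gives

$$\Big\|\frac{K^+}{\int K^+}-K\Big\|_1\le2\int K^-\le4\sum_{g\le2r}\varphi(u_g).$$

The complement of $\mathcal G$ contributes at most $P(\mathcal G^c)+E[\|K\|_1;\mathcal G^c]$. By (15), this is at most $CP(\mathcal G^c)^{1/2}$. Finally, $P(\nu>2r)\le(e/4)^r\le e^{-r/3}$. Together with (16), these bounds prove the lemma. □

### A.3. Proof of Proposition 1

Here constants depend on $q,\Lambda,\Sigma$. We may assume that $\mathcal E$ is smaller than any fixed positive constant. In particular, $r$ is large and $b\le1/r$. Any term $r^ke^{-c\sqrt r}$, with $k$ fixed, is at most $C\mathcal E^2$.

*The pilot.* We have $E(B_g^2\wedge1)\le1/r$. For $q\ge2$ this follows from $p\ge\Sigma^2r$. For $q<2$ it follows from (I3) and the smallness of $rp^{1-q}$. Also $EG_g^2\le\Lambda^2/r$. Hence

$$E\big((V_g-\theta)^2\wedge1\big)\le9\Lambda^2/r.\tag{17}$$

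By Markov's inequality and (I1), $|\tilde\theta-\theta|\le6\Lambda/\sqrt r$ with probability at least $1-e^{-r/8}$. We condition on such a value of $\tilde\theta$, which is independent of $V_1,\dots,V_{2r}$.

Put $\mu=(\theta-\tilde\theta)/\ell$. Then $(\hat\theta_\ell-\theta)/\ell=Y-\mu$. Since $r\ell\ge A$, we have $\mu^2\le36\Lambda^2r/A^2\le r/100$. It remains to check the other assumptions of Lemma 5 and to bound its terms.

*A tail bound.* Put $W_g=V_g-\tilde\theta$ and $x_1=r^{-1/4}$. For $r$ large,

$$|u_g|\le|W_g|\le|G_g|+|B_g|+x_1/3.$$

By (I3) and the assumption on $G_g$,

$$P(|W_g|>x)\le Ce^{-crx^2}+Cp^{1-q}x^{-q},\qquad x\ge x_1.\tag{18}$$

*Moments.* The projection defining $u_g$ is inactive when $|W_g|\le1$. Since $q>1$, (18) gives

$$|rEu_g-\mu|\le b/\ell+rE[|W_g|;|W_g|>1]\le C\mathcal E.$$

Separating the event $|V_g-\theta|>1$, and using (17) and (18), we get

$$rEu_g^2\le\frac{2(9+36)\Lambda^2}{A^2}+rP(|W_g|>1/2)\le0.009+C\mathcal E\le\frac1{100}.$$

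*Negative part.* Since $\int_0^1\varphi'(x)x^{-q}\,dx<\infty$, (18) gives

$$E\varphi(u_g)\le\varphi(x_1)+\int_{x_1}^{1}\varphi'(x)P(|W_g|>x)\,dx\le Ce^{-c\sqrt r}+Cp^{1-q}.$$

The sum over $g\le2r$ is at most $C\mathcal E$.

*Sum of squares.* We claim that

$$v:=\sum_{g\le2r}E[u_g^2;|u_g|>x_1]\le C\mathcal E^{3/4}.\tag{19}$$

Suppose first that $q\le2$. If $|u_g|>x_1$ and $|G_g|\le x_1/3$, then $|W_g|\le3|B_g|$. Each term of $v$ is thus at most

$$P(|G_g|>x_1/3)+9E(B_g^2\wedge1)\le Ce^{-c\sqrt r}+Cp^{1-q},$$

and (19) follows.

Suppose next that $q>2$. Integrating (18) gives

$$v\le Cre^{-c\sqrt r}+Crp^{1-q}r^{(q-2)/4}.$$

Since $p\ge r$, we have $r^{(q-2)/4}\le(rp^{1-q})^{-1/4}$, and (19) follows again.

Now apply (I2), with $x=1/16$, to the variables $u_g^21_{\{|u_g|\le x_1\}}$ and then to $u_g^21_{\{|u_g|>x_1\}}$. The former are bounded by $r^{-1/2}$ and have total mean at most $1/50$. The latter are bounded by $1/64$ and have total mean $v$. Since $16e<50$,

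$$P\Big(\sum_{g\le2r}u_g^2>\tfrac18\Big)\le(16e/50)^{\sqrt r/16}+(16ev)^4\le C\mathcal E^2.$$

Lemma 5 gives the conditional bound $C\mathcal E$. Adding the probability $e^{-r/8}$ that the pilot fails completes the proof. □

## APPENDIX B: TECHNICAL RESULTS

### B.1. Proof of Property 1

Here $d\le C_N\lambda_n^2$, where $C_N$ denotes constants depending only on $N$. By Lemma 1 and (8) for the median,

$$Y_{ha}=f(z_h)+\zeta_{ha}+e_{ha},\qquad|e_{ha}|\le Cd^s,$$

where $\zeta_{ha}$ is the median of three of the $\xi_{hi}$. The $\zeta_{ha}$ are independent, and their means do not depend on $h$.

Among three numbers, at least two are as large in absolute value as their median. So the squared median is at most the sum of the three absolute pairwise products, and

$$E\zeta_{ha}^2\le3\Lambda_0^2.$$

Write $\tilde f_a=\sum_hY_{ha}\Pi_h$, where $\Pi_h$ is the Lagrange basis polynomial of the node $z_h$, restricted to its run. Runs have length at most $2(N+1)d$. Hence

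$$|\Pi_h|\le C_N,\qquad\sum_h\Pi_h=1,\qquad\Big\|\sum_hf(z_h)\Pi_h-f\Big\|_\infty\le Cd^s.$$

Since $\int\psi_{jk}=0$, the common mean of the $\zeta_{ha}$ does not contribute to the coefficient. Thus

$$\Big|\int\tilde f_a\psi_{jk}-\beta_{jk}-S_a\Big|\le Cd^s2^{-j/2},\qquad S_a=\sum_h(\zeta_{ha}-E\zeta_{ha})\int\Pi_h\psi_{jk}.$$

The $S_a$ are independent. The Cauchy–Schwarz inequality on each run gives $ES_a^2\le C_Nd\le C_N\lambda_n^2$. Choose $\kappa=\kappa(N)\ge1$ so that $ES_a^2\le\kappa^2\lambda_n^2/16$. Then $P(|S_a|>\kappa\lambda_n/2)\le1/4$.

For $j\ge j_s-\rho$, the restriction on $\rho$ gives

$$d^s2^{-j/2}\le C\lambda_n2^{\rho/2-2s^2j_s}\le C\lambda_n2^{-s_0^2j_{s_0}}=o(\lambda_n).$$

There are at most $Cn$ pairs in $\mathcal J$. By (I1), outside an event of probability $Cne^{-J/8}\le Cn^{-N-2}$,

$$|\hat\beta_{jk}-\beta_{jk}|\le\kappa\lambda_n\qquad\text{for all }(j,k)\in\mathcal J\text{ with }j\ge j_s-\rho.$$

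In that case the coefficient in Condition $S(s,\rho)$ is detected, so $\hat j\ge j_s-\rho$. It follows that $|\beta_{\hat jk}|\ge\kappa\lambda_n$ for some $k$. By (7), $\hat j\le j_s+C$. □

### B.2. Proof of Lemma 3

For each $u$ we have

$$P_0(\hat Q(u)\ge\theta_0)\le u+\gamma,\qquad P_0(\hat Q(u)\ge\theta_1)\ge u-2\gamma.$$

Let $\mathcal L$ be the Lebesgue measure of $\{u\in[1/4,3/4]:\theta_0\le\hat Q(u)<\theta_1\}$. By Fubini's theorem, $E_0\mathcal L\le3\gamma/2$.

The same two inequalities show that the event

$$\mathcal A=\{\hat Q(1/4)<\theta_0,\ \hat Q(3/4)\ge\theta_1\}$$

has probability at least $1/2-3\gamma\ge3/8$.

On $\mathcal A\cap\{|\hat Q|\le D/(12\gamma)\}$, the function $\hat Q$ crosses $[\theta_0,\theta_1]$ at speed at most $D/(12\gamma)$, so $\mathcal L\ge12\gamma$. By Markov's inequality this intersection has probability at most $1/8$. The result follows. □

### B.3. Proof of Corollary 1

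We may assume that $n$ is large. Let $v=\lfloor(n/(N+2))^{1/2}\rfloor$. From one part of the sample, form $v^2$ differences $W_{ab}$ of order $N+1$, where $a,b\le v$, using disjoint sets of $N+2$ consecutive observations.

Then $W_{ab}=\xi_{ab}+O(n^{-s})$, with a nonrandom remainder. The $\xi_{ab}$ are independent, identically distributed and centered. The inequalities of Jensen and Minkowski give

$$E|\varepsilon|\le E|\xi_{ab}|\le\|\xi_{ab}\|_q\le2^{N+1}\sigma.$$

(i) Using the third part, put

$$\hat\sigma=1+\operatorname*{med}_{a\le v}\ \frac1v\sum_b|W_{ab}|.$$

By (I3) with exponent $q\wedge2$, each average is within 1 of $E|\xi_{11}|$ with probability at least $3/4$. By (I1),

$$\max\{1,E|\varepsilon|\}\le\hat\sigma\le\bar\sigma$$

outside an event of probability $e^{-v/8}$, which is negligible.

Given such a value of $\hat\sigma$, the first two parts divided by $\hat\sigma$ satisfy the original assumptions. Compute $\hat j$ from these rescaled data, and define $\hat\ell$ by (6). Compute the estimator from them at scale $\ell/\hat\sigma$ (or $\hat\ell/\hat\sigma$), and multiply it by $\hat\sigma$. Since $R_n(\ell/\hat\sigma)\le CR_n(\ell)$, the previous proofs apply.

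(ii) Use the fourth part. We have $EW_{ab}^\pm\ge\omega/4$ and $\|W_{ab}\|_q\le C$. Hölder's inequality then gives $c\le P(W_{ab}>0)\le1-c$.

Let $D_a\in\{0,1\}$ be the parity of $\sum_b1_{\{W_{ab}>0\}}$, the usual device for removing the bias of independent bits. The $D_a$ are independent, and $|E(-1)^{D_a}|\le(1-2c)^v$. Therefore

$$U=\sum_{a\le v}2^{-a}D_a+2^{-v-1}$$

is within Kolmogorov distance $2^{-v}+v(1-2c)^v$ of the uniform law on $(0,1)$.

Let $F$ be the conditional distribution function of the randomized estimator given the first three parts. It is a known function of the data. Replace the estimator by $F^{-1}(U)$. Since $\{F^{-1}(U)\le x\}=\{U\le F(x)\}$ and $U$ is independent of $(F,\hat\ell)$, the distribution function of the pivot changes by at most $Ce^{-c\sqrt n}$. □

## APPENDIX C: PROOF OF THE EXPONENTIAL INEQUALITY

We prove Lemma 2. The function

$$\Psi(t)=\frac1r\sum_iE\arctan(\xi_i-t)$$

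is differentiable and strictly decreasing. Since $P(|\xi_i|\le4\Lambda_0)\ge3/4$,

$$\Psi(4\Lambda_0+1)\le-\frac34\cdot\frac\pi4+\frac14\cdot\frac\pi2<0.$$

Similarly, $\Psi(-4\Lambda_0-1)>0$. So $\Psi$ has a unique zero $t_0$, and $|t_0|\le4\Lambda_0+1$.

For $|t-t_0|\le1$,

$$-\Psi'(t)=\frac1r\sum_iE\frac1{1+(\xi_i-t)^2}\ge c_2:=\frac{3/4}{1+(8\Lambda_0+2)^2}.$$

Let $0\le x\le1$. The event $T(\xi)>t_0+x$ means that $\sum_i\arctan(\xi_i-t_0-x)>0$. This sum has mean at most $-c_2rx$, and its independent terms lie in an interval of length $\pi$. Hoeffding's inequality bounds the probability by $\exp(-2c_2^2rx^2/\pi^2)$. The lower tail is treated in the same way, and the lemma holds with $c_0=2c_2^2/\pi^2$. □
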